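# Exact efficiency bounds for an entry of a sparse Gaussian precision matrix when dimension and sample size are proportional

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Precision matrix, sparsity, confidence intervals, partial correlation, minimax efficiency, functional connectivity.

**Abstract.** We determine how much sparsity can shorten a confidence interval for one entry of a Gaussian precision matrix. The observations are independent, $p/n\to\gamma\in(0,\infty)$, the eigenvalues are bounded away from zero and infinity, and every row has at most $d$ non-zero entries. Let $d_*=(n^2/\log n)^{1/3}$. The minimax asymptotic variance is the fixed-dimensional one multiplied by $1$ if $d\ll\sqrt n$, by $1+\gamma$ if $\sqrt n\ll d\ll d_*$, and by $1/(1-\gamma)$ if $d\gg d_*$. The last factor is infinite for $\gamma\ge1$. In particular, for $\gamma<1$ and $d\gg d_*$, Fisher's classical partial correlation test has asymptotically the best worst-case power among all tests, although the network may contain a vanishing fraction of the possible edges. The estimators for the first two regimes involve combinatorial optimization.

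## 1. Introduction

Functional connectivity between two brain regions is often measured by the partial correlation of their fMRI signals (Smith et al. 2011). The number of regions $p$ is frequently comparable to the number of scans $n$. The classical test for a partial correlation (Fisher 1924) then loses much of its power, because conditioning on the other regions costs about $p$ degrees of freedom. Brain networks are believed to be sparse, and penalized methods are used in the hope of recovering this loss.

Specifically, we observe independent vectors $X_1,\dots,X_n\sim\mathcal N(0,\Theta^{-1})$ in $\mathbb R^p$ and want to make inference on a given off-diagonal entry, say $\Theta_{12}$. For fixed $p$ the efficient variance is $\sigma^2/n$, where $\sigma^2=\Theta_{11}\Theta_{22}+\Theta_{12}^2$. If $p/n\to\gamma<1$, the classical estimator has asymptotic variance $\sigma^2/(n(1-\gamma))$.

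Janková and van de Geer 2015 obtained intervals with variance $\sigma^2/n$ by de-sparsifying the graphical lasso. Avanesov, Polzehl, and Tabelow 2016 extended this construction to adaptive penalties, under irrepresentability and a bound on the degree $d$. In their simulations, built from fMRI data with $p=256$ and $n=300$, the penalized tests were more powerful than Fisher's test unless $n\gg p$. Their comparison raises the question studied here: *how much of the classical loss can any valid procedure recover from sparsity alone?*

Ren et al. 2015 attain the variance $\sigma^2/n$ when $d=o(\sqrt n/\log p)$. Their lower bound assumes $p\ge d^\nu$ for some $\nu>2$, which excludes $d\gtrsim\sqrt n$ when $p\asymp n$. The regression bounds of Cai and Guo 2017 have a similar restriction, and Celentano and Montanari 2021 list sharp lower bounds beyond sparsity $\sqrt p$ as an open problem. For quadratic functionals and noise variances, the denser range has been studied mainly under a known or accurately estimable design covariance (Dicker 2014; Collier, Comminges, and Tsybakov 2017; Verzelen and Gassiat 2018). Rates of convergence cannot settle the comparison with Fisher's test in any case, since for $\gamma<1$ the rate is $n^{-1/2}$ for every $d$.

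In this paper we find the exact constant for matrices with bounded spectrum, at all degrees outside the two transition windows $d\asymp\sqrt n$ and $d\asymp d_*$. For $\gamma<1$, write the classical factor as
$$\frac1{1-\gamma}=1+\gamma+\gamma^2+\cdots .$$
Below $\sqrt n$, only the first term has to be paid. Between $\sqrt n$ and $d_*$, exactly the first two have to be paid. Above $d_*$, all terms are unavoidable, and sparsity gives no first-order gain in the worst case.

Section 2 fixes notation. Section 3 states the lower bound, defines estimators that attain it, and gives the consequences for intervals and tests. Section 4 contains the proofs, Section 5 evaluates the bounds numerically, and Section 6 discusses their scope. Standard inequalities are collected in Appendix A.

## 2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. For a square matrix $G$, let $\|G\|_{(s)}$ be the maximum of $u^TGv$ over unit vectors $u,v$ with at most $s$ non-zero entries each.

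Put $A=\{1,2\}$ and $m=p-2$. The $n\times p$ data matrix is split as $X=(X_A,Z)$, and its law is $\mathbb P_\Theta$. Further,
$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \sigma=\sigma(\Theta)=(\Theta_{11}\Theta_{22}+\Theta_{12}^2)^{1/2},\qquad d_*=\Big(\frac{n^2}{\log n}\Big)^{1/3}.$$

The standard normal distribution function is $\Phi$. A random variable $\xi$ has *proxy* $v$ if $\mathbb P\{|\xi|>x\}\le4e^{-x^2/(2v)}$ for all $x>0$. Limits are taken as $n\to\infty$.

## 3. Main results

### 3.1. Sparsity assumption

Fix $M>1$. Let $\mathcal G$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[1/M,M]$ and at most $d$ non-zero entries in each row.

**Assumption 1.** *We have $p/n\to\gamma\in(0,\infty)$ and $2\le d\le p$, and one of the following regimes holds. The last column defines the factor $V$.*

| Regime | Condition | $V$ |
|---|---|---|
| I | $d/\sqrt n\to0$ | $1$ |
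| II | $d/\sqrt n\to\infty$ and $d/d_*\to0$ | $1+\gamma$ |
| III | $d/d_*\to\infty$ | $1/(1-\gamma)$ if $\gamma<1$, and $\infty$ if $\gamma\ge1$ |

### 3.2. Lower bound

**Theorem 1.** *Under Assumption 1, every sequence of estimators $\tilde\theta$ satisfies, for every $c>0$,*
$$\limsup_{n\to\infty}\ \inf_{\Theta\in\mathcal G}\mathbb P_\Theta\big\{\sqrt n\,|\tilde\theta-\Theta_{12}|\le c\,\sigma\big\}\le2\Phi\big(c/\sqrt V\big)-1 .$$

### 3.3. Efficient estimators

#### 3.3.1. Definition

As in Ren et al. 2015, we start from the regression
$$X_A=ZB+\mathcal E,\qquad B=-\Theta_{A^cA}\Theta_{AA}^{-1}. \tag{3.1}$$
The matrix $B$ has at most $2d$ non-zero rows. The noise $\mathcal E$ is independent of $Z$ and has i.i.d. $\mathcal N(0,\Psi)$ rows, where $\Psi=\Theta_{AA}^{-1}$. We construct an estimator $\hat\Psi$ and put
$$\hat\theta=(\hat\Psi^{-1})_{12},\qquad \hat\sigma=\sigma(\hat\Psi^{-1}).$$
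If $\hat\Psi$ is not positive definite, it is replaced by the identity.

In regime III with $\gamma<1$ we use the classical estimator $\hat\Psi=X_A^T(I-P_Z)X_A/(n-m)$, where $P_Z$ projects onto the columns of $Z$.

In regimes I and II we choose $\eta\in(0,1/4)$ and proceed in three steps.

*Step 1 (screening).* Use only the first $n_0=\lfloor\eta n\rfloor$ observations. Compute each column of $\hat B$ by least squares over vectors with at most $2d$ non-zero entries. Let $H\in\mathbb R^{n_0\times m}$ minimize $\|H^TZ/n_0-I\|_{(4d)}$ among matrices whose columns have squared norm at most $2Mn_0$. Put
$$\tilde B=\hat B+H^T(X_A-Z\hat B)/n_0 .$$
Let $T$ index the $\lfloor\eta\min(n,m)\rfloor$ rows of $\tilde B$ with the largest norms.

*Step 2 (partialling out).* Use the remaining observations, and let $N=n-n_0-|T|$. Let the $N$ columns of $P_\perp$, chosen as a function of $Z_T$, be an orthonormal basis of the orthogonal complement of the columns of $Z_T$. Put
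$$X'=P_\perp^TX_A,\qquad Z'=P_\perp^TZ_{T^c},\qquad g=|T^c|/N.$$

*Step 3 (weighting).* Set $\hat\Psi=X'^TFX'/N$. In regime I, take $F=I$. In regime II, let $F$ minimize $\|Z'^TFZ'/N\|_{(2d)}$ over symmetric $N\times N$ matrices satisfying
$$\operatorname{tr}F=N,\qquad\|F\|\le2+g,\qquad\big|\,\|F\|_F^2/N-1-g\,\big|\le\eta . \tag{3.2}$$
If there is no such matrix, take $F=I$.

Step 1 is a version of the debiasing program of Javanmard and Montanari 2014. Step 2 is related to refitted cross-validation (Fan, Guo, and Hao 2012). Optimized quadratic forms in the response were used by Janson, Barber, and Candès 2017. The weights in Step 3 imitate the second-order corrections of Robins et al. 2008 and Dicker 2014, without estimating the covariance of $Z$.

#### 3.3.2. Normality result

**Theorem 2.** *Suppose that Assumption 1 holds and $V<\infty$. In regimes I and II, let $\eta=\eta_n$ tend to zero sufficiently slowly. Then*
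$$\sup_{\Theta\in\mathcal G}\ \sup_{x\in\mathbb R}\left|\mathbb P_\Theta\left\{\frac{\sqrt n(\hat\theta-\Theta_{12})}{\sigma\sqrt V}\le x\right\}-\Phi(x)\right|\to0,$$
*and $\hat\sigma/\sigma\to1$ in probability, uniformly over $\mathcal G$.*

**Remark 1.** The proof of Theorem 2 uses sparsity only in rows 1 and 2. Theorem 1 holds when all rows are sparse and $M$ is arbitrarily close to one. Sparsity of the rest of the network therefore does not improve the bound.

### 3.4. Inference result

**Theorem 3.** *Suppose that Assumption 1 holds. Let $\beta\in(0,1)$ and $z=\Phi^{-1}(1-\beta/2)$.*

*(i) Consider intervals whose half-length is at most $c\sigma/\sqrt n$ with probability tending to one, uniformly over $\mathcal G$. Their worst-case coverage is at most $2\Phi(c/\sqrt V)-1+o(1)$. If $V<\infty$, the intervals $\hat\theta\pm z\hat\sigma\sqrt{V/n}$ have coverage tending to $1-\beta$ uniformly.*

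*(ii) Let $\psi_n$ be tests whose rejection probability is at most $\beta+o(1)$, uniformly over $\{\Theta\in\mathcal G:\Theta_{12}=0\}$. Then for every $h>0$,*
$$\limsup_{n\to\infty}\ \inf_{\substack{\Theta\in\mathcal G\\|\Theta_{12}|\ge h\sigma/\sqrt n}}\mathsf E_\Theta\psi_n\le\Phi\Big(\frac h{\sqrt V}-z\Big)+\Phi\Big(-\frac h{\sqrt V}-z\Big).$$
*If $V<\infty$, the bound is attained by rejecting when $\hat\theta\pm z\hat\sigma\sqrt{V/n}$ excludes zero. For $\gamma<1$, Fisher's test attains it in regime III and does not attain it in regimes I and II.*

## 4. Proofs

### 4.1. Proof of the normality result

We argue along an arbitrary sequence $\Theta\in\mathcal G$, which gives uniformity. Consider regimes I and II, with $\eta$ fixed for now. Put $r_n=(d\log n/n)^{1/2}$ and note that $d\log^2n=o(n)$.

The first lemma shows that screening removes the usual logarithm from the error.

**Lemma 1.** $\|B_{T^c}\|_F^2=O_P(d/n)$.

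*Proof.* Let $\Sigma_Z$ be the covariance of a row of $Z$. Its eigenvalues lie in $[1/M,M]$. By (A1), (A2) and a union bound over supports,
$$\|Z^TZ/n_0-\Sigma_Z\|_{(4d)}+\|\Sigma_Z^{-1}Z^TZ/n_0-I\|_{(4d)}=O_P(r_n). \tag{4.1}$$

Let $v$ be a column of $\hat B-B$ and $e$ the corresponding column of $\mathcal E$. Least squares gives $\|Zv\|^2\le2e^TZv$. Thus $\|Zv\|$ is at most twice the largest norm of a projection of $e$ onto $4d$ columns of $Z$, which is $O_P(\sqrt{d\log n})$ by (A1). With (4.1) we obtain $\|\hat B-B\|_F=O_P(r_n)$.

The matrix $Z\Sigma_Z^{-1}$ satisfies the constraint on $H$ with probability tending to one. Hence $\|H^TZ/n_0-I\|_{(4d)}=O_P(r_n)$. Now
$$\tilde B-B=H^T\mathcal E/n_0+(H^TZ/n_0-I)(B-\hat B).$$
Every row of the first term has expected squared norm $O(1/n)$. The $4d$ largest rows of the second term together have Frobenius norm $O_P(r_n^2)=o_P(\sqrt{d/n})$. Its other rows are therefore uniformly $o_P(n^{-1/2})$.

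Let $\lambda$ be the smallest row norm of $\tilde B_T$. For large $n$, at least half of the indices in $T$ lie outside both these $4d$ rows and the row support $S_B$ of $B$. Consequently,
$$\lambda\le(2/|T|)^{1/2}\|H^T\mathcal E/n_0\|_F+o_P(n^{-1/2})=O_P(n^{-1/2}).$$
It follows that $\|B_{T^c}\|_F\le\lambda\sqrt{2d}+\|(\tilde B-B)_{S_B}\|_F=O_P(\sqrt{d/n})$. □

Conditionally on the first subsample and on $Z_T$, we have
$$X'=Z'B_{T^c}+\mathcal E'.$$
Here $Z'$ and $\mathcal E'$ are independent, with i.i.d. $\mathcal N(0,\Sigma')$ and $\mathcal N(0,\Psi)$ rows. The conditional covariance $\Sigma'$ has eigenvalues in $[1/M,M]$.

**Lemma 2.** *In regime II, $F$ satisfies (3.2) with probability tending to one, and $\|Z'^TFZ'/N\|_{(2d)}=O_P(r_n)$.*

*Proof.* It suffices to exhibit one such matrix, which may depend on $\Sigma'$. Put
$$G=Z'\Sigma'^{-1/2},\qquad K=GG^T/N,\qquad F_0=(1+\operatorname{tr}K/N)I-K .$$
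Clearly $\operatorname{tr}F_0=N$. By (A3), $\|F_0\|\le1+g+o_P(1)$ and
$$\|F_0\|_F^2/N=1-(\operatorname{tr}K/N)^2+\operatorname{tr}K^2/N=1+g+o_P(1).$$
So $F_0$ satisfies (3.2) with probability tending to one.

Fix a unit vector $v$. Rotation invariance gives $\|G^TGv\|^2=Q_1^2+Q_1Q_2$, where $Q_1=\|Gv\|^2\sim\chi^2_N$ and $Q_2\sim\chi^2_{|T^c|-1}$. Therefore
$$\frac{v^TG^TF_0Gv}N=\frac{Q_1}N\Big(1-\frac{Q_1}N+\frac{\operatorname{tr}K}N-\frac{Q_2}N\Big).$$
Apply (A1) to $Q_1$ and $Q_2$ on $1/4$-nets of the unit spheres of all subspaces spanned by $4d$ columns of $\Sigma'^{1/2}$. These nets contain $e^{O(d\log n)}$ points in total. The displayed expression is thus uniformly $O_P(r_n)$ on them, and (A2) finishes the proof. □

*Proof of Theorem 2.* Expand $X'^TFX'/N$. By Lemmas 1 and 2, the term quadratic in $B_{T^c}$ is $O_P(d/n)$ in regime I and $O_P(r_nd/n)$ in regime II. Both are $o_P(n^{-1/2})$, the second because
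$$\sqrt n\,r_n\,d/n=(d/d_*)^{3/2}.$$
Since $F$ is independent of $\mathcal E'$, the cross terms are $O_P(\|FZ'B_{T^c}\|_F/N)=o_P(n^{-1/2})$.

Diagonalize $F$, with eigenvalues $f_i$. Conditionally on $F$ there are i.i.d. vectors $e_i\sim\mathcal N(0,\Psi)$ such that
$$\hat\Psi-\Psi=\frac1N\sum_{i=1}^Nf_i(e_ie_i^T-\Psi)+o_P(n^{-1/2}).$$
In particular $\hat\sigma/\sigma\to1$. Expanding the inverse gives
$$\hat\theta-\Theta_{12}=-\frac1N\sum_{i=1}^Nf_i\big[(\Theta_{AA}e_i)_1(\Theta_{AA}e_i)_2-\Theta_{12}\big]+o_P(n^{-1/2}).$$
The brackets are centered, with variance $\sigma^2$ and bounded third absolute moments. The $f_i$ are bounded and $\sum f_i^2\ge N$, so Lyapunov's theorem applies.

The variance factor $n\|F\|_F^2/N^2$ equals $V+O(\eta)+o(1)$ with probability tending to one. Hence the upper limit of the supremum in Theorem 2 tends to zero with $\eta$. A diagonal argument gives the claim for slowly decreasing $\eta_n$.

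In regime III, $(n-m)\hat\Psi$ is Wishart with $n-m$ degrees of freedom. The same expansion applies with $N=n-m$ and $f_i=1$. □

### 4.2. Least favourable priors

The lower bounds follow from the next lemma, whose proof occupies Sections 4.2–4.5. If $\Theta$ is not positive definite, we set $\mathbb P_\Theta=\mathbb P_I$.

**Lemma 3.** *Under Assumption 1, for every $\epsilon>0$ there is $\mathcal I\in(0,1/V+\epsilon]$ with the following property. For every $h_0>0$ there are priors $\pi_h$ and probability measures $\mathbb Q_h\ll\mathbb Q_0$, indexed by $n$ and by rational $h\in(-h_0,h_0)$, such that:*

*(a) under $\pi_h$ we have $\Theta_{AA}=I+hJ/\sqrt n$, and $\pi_h(\mathcal G)\to1$;*

*(b) a Markov kernel not depending on $h$ maps $\mathbb Q_h$ to a law within $\epsilon+o(1)$ of $\int\mathbb P_\Theta\,d\pi_h$ in total variation;*

*(c) under $\mathbb Q_0$, the finite-dimensional laws of $\log(d\mathbb Q_h/d\mathbb Q_0)$ converge to those of $h\xi-h^2\mathcal I/2$, where $\xi\sim\mathcal N(0,\mathcal I)$.*

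In regime I, take the point mass at the identity matrix with its $A$-block replaced by $I+hJ/\sqrt n$. By (A6), the lemma holds with $\mathcal I=1$.

In the other regimes we hide the edge behind indirect connections between nodes 1 and 2. Common neighbours produce the term $\gamma$. Longer connections, through weak random spikes in the rest of the matrix, produce $\gamma^2,\gamma^3,\dots$.

**Constants.** Let $V_k=\sum_{r=0}^{k+1}\gamma^r$. In regime II take $k=0$. In regime III take $k\ge1$ with $1/V_k<1/V+\epsilon$. For a small $\delta>0$ put
$$x_j=j\delta,\qquad s_j=\frac{x_j}{1-x_j}\qquad(1\le j\le k).$$
Let $b_0=\gamma/V_k$. Write $\alpha_r=\sum_{j=1}^kb_jx_j^r$, and determine $b_1,\dots,b_k$ from the Vandermonde system $\alpha_r=\gamma^{r+1}/V_k$, $1\le r\le k$. Define
$$b_{-1}=1-b_0-\sum_{j=1}^kb_js_j,\qquad\mathcal I'=\sum_{r\ge1}\frac{\alpha_r^2}{\gamma^{r+1}},\qquad\mathcal I=b_{-1}^2+\frac{b_0^2}\gamma+\mathcal I'. \tag{4.2}$$

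We have $b_j=O(\delta^{-k})$, so $|\alpha_r|\le C\delta^{-k}(k\delta)^r$. Also $\sum_jb_js_j=\sum_{r\ge1}\alpha_r$. As $\delta\to0$, the terms with $r>k$ vanish from both series. Thus $b_{-1}\to1/V_k$ and $\mathcal I\to1/V_k$.

Fix $\delta$ so small that $0<\mathcal I\le1/V+\epsilon$ and $s_k<\min(1/5,\,1-1/M)$. Lemmas 6 and 9 add two smallness requirements. None of these requirements involves $h_0$.

Let $S=\operatorname{diag}(s_1,s_1,\dots,s_k,s_k)$. Let $\mu_h$ be the $2k\times2$ matrix obtained by stacking the blocks $(\kappa I+hb_jJ)^{1/2}$, $1\le j\le k$, and put
$$\Upsilon_h=\kappa_0I+hb_0J-\mu_h^TS^2\mu_h.$$
Choose first $\kappa$ and then $\kappa_0$ so large that all these $2\times2$ matrices are positive definite for $|h|\le h_0$.

**Scales.** Put
$$q=a^2=d_*/n,\qquad t=n^{-1/4}/a,\qquad\tau=n^{-0.55},\qquad d_1=(d\sqrt n)^{1/2}.$$
Then $d_1=o(d)$ and $d_1/\sqrt n\to\infty$. In regime III choose integers $d_0=o(d)$ with $d_0/d_*\to\infty$ and $d_0\le d_*\log n$. We have $a=n^{-1/6+o(1)}$, $t=n^{-1/12+o(1)}$, and
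$$\frac{nt^4}{d_0\log n}=\frac{d_*}{d_0}\to0. \tag{4.3}$$

**Random matrices.** Take the following four matrices independently.

- $R\in\mathbb R^{m\times2}$ has i.i.d. rows. A row is $\mathcal N(0,\Upsilon_h/(d_1\sqrt n))$ with probability $d_1/m$, and zero otherwise.
- For $U\in\mathbb R^{m\times2}$, fix $d_0$ disjoint blocks of $\ell=\lfloor m/d_0\rfloor$ indices. Independently in each block, choose a uniform ordered pair $i\ne i'$ and let $U_{i1},U_{i'2}$ be independent random signs divided by $\sqrt{d_0}$. All other entries are zero, so $U^TU=I$.
- $\Xi\in\mathbb R^{m\times2k}$ has i.i.d. $\mathcal N(0,1/m)$ entries.
- $D\in\mathbb R^{m\times m}$ is symmetric with zero diagonal. Its entries above the diagonal are independent, uniform on $[-\tau,\tau]$ with probability $q$, and zero otherwise.

Define
$$\Gamma_0=-n^{-1/4}S\mu_h,\qquad\Gamma_1=t(I+S)\mu_h,\qquad W=\Xi+U\Gamma_1^T,$$
$$\Pi=aU+n^{-1/4}U\Gamma_1^TS\mu_h+R,\qquad\Omega=I+D+WSW^T,$$
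$$\Theta=\begin{pmatrix}I+hJ/\sqrt n&-\Pi^T\\-\Pi&\Omega\end{pmatrix}. \tag{4.4}$$
In regime II all terms involving $a,U,\Xi,D$ are omitted, so that $\Pi=R$ and $\Omega=I$.

### 4.3. Making the prior sparse

In regime III the matrix (4.4) is dense. We replace it by a sparse one using moment matching, as in Cai and Low 2011, and Lindeberg's replacement argument, as in Chatterjee 2006.

**Lemma 4.** *There is a prior $\pi_h$ satisfying Lemma 3(a) whose mixture $\int\mathbb P_\Theta\,d\pi_h$ is within $o(1)$ in total variation of the mixture generated by (4.4).*

*Proof.* With probability tending to one, $R$ has at most $2d_1$ non-zero rows and $\|R\|=o(1)$. This settles regime II.

In regime III write $WSW^T=U\Gamma_1^TS\Gamma_1U^T+L$. The first term is supported on a $2d_0\times2d_0$ block. With probability tending to one, $\|\Xi\|_\infty\le n^{-1/2}\log n$. Also $\|U\Gamma_1^T\|_\infty\le n^{-5/12+o(1)}$. We may therefore condition on values of $(R,U,\Xi)$ for which
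$$\|L\|_\infty\le n^{-0.9},\qquad \|W\|\le1+o(1),\qquad\|\Pi\|=o(1).$$

For $i<j$, the first 49 moments of $(D_{ij}+L_{ij})/\tau$ differ from those of $D_{ij}/\tau$ by $O(n^{-0.9}/\tau)=o(q)$. There is a polynomial $P$ of degree at most 49 such that $\int_{-1}^1P=0$ and $\frac q2\int_{-1}^1u^rP(u)\,du$ equals the $r$-th difference for $1\le r\le49$. Its coefficients are uniformly $o(1)$, so $(1+P)/2$ is a density on $[-1,1]$.

Independently for $i<j$, let $D'_{ij}$ be zero with probability $1-q$, and otherwise $\tau$ times a draw from this density. Then $D'_{ij}$ and $D_{ij}+L_{ij}$ have the same first 49 moments. Define $\pi_h$ by replacing every off-diagonal $D_{ij}+L_{ij}$ in $\Omega$ by $D'_{ij}$.

Make the replacements one at a time. Every intermediate matrix is the matrix (4.4) with $D=0$, plus a symmetric matrix with independent centered entries bounded by $2\tau$ and of variance at most $q\tau^2$. By (A4), the latter has norm at most $n^{-0.21}$ with probability $1-O(n^{-3})$. On this event $\|\Theta-I\|\le s_k+o(1)$.

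By the Chernoff bound, with probability tending to one every row of the final matrix has at most $3+2d_0+2d_1+2qm=o(d)$ non-zero entries. This proves (a).

It remains to bound the effect of one replacement. Condition on all other entries, and let $\Theta_0$ be the matrix with the variable in question set to zero. Except with probability $O(n^{-3})$, its spectrum lies in $[1/2,2]$. Let $J_{ij}$ be the symmetric matrix with ones in the two affected positions, and let $p_u$ be the density of the sample under $\Theta_0+uJ_{ij}$. This density is analytic in complex $u$ near zero. For $|u|\le n^{-1/2}$,
$$\int|p_u|=\left|\frac{\det(\Theta_0+uJ_{ij})}{\det(\Theta_0+\operatorname{Re}u\,J_{ij})}\right|^{n/2}\le(1+C|u|^2)^{n/2}\le C',$$
because $(\Theta_0+\operatorname{Re}u\,J_{ij})^{-1}J_{ij}$ has only two non-zero eigenvalues, both real and bounded.

By Cauchy's formula, the $r$-th Taylor coefficient of $p_u$ has $L^1$ norm at most $C'n^{r/2}$. The terms up to order 49 cancel, so one replacement costs $O((\tau\sqrt n)^{50})+O(n^{-3})=O(n^{-5/2})$. There are $O(n^2)$ replacements. □

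### 4.4. Reduction to a simpler experiment

From now on we use (4.4). Put $\Sigma_0=(I+D)^{-1}$. The rows of $X_A$ have precision $\Theta_{AA}-\Pi^T\Omega^{-1}\Pi$. Given a row $x$ of $X_A$, the corresponding row of $Z$ is $\mathcal N(\Omega^{-1}\Pi x,\Omega^{-1})$.

**Lemma 5.** *Let $B_0=aU+\Xi\Gamma_0+R$. Then, in Frobenius norm,*
$$\Omega^{-1}\Pi=\Sigma_0B_0+o_P(n^{-1/2}),\qquad\Theta_{AA}-\Pi^T\Omega^{-1}\Pi=\Lambda_h+o_P(n^{-1/2}).$$
*Here $\Lambda_h=\lambda_nI+hb_{-1}J/\sqrt n$, and $\lambda_n=1+O(n^{-1/3})$ is deterministic and does not depend on $h$.*

*Proof.* By (A4), $\|\Sigma_0-I+D\|=O_P(n^{-0.42})$. Moreover, $\operatorname{tr}D=0$ and $U^TDU=O_P(\tau)$. Independence and second moment calculations give
$$U^T\Sigma_0U-I=O_P(n^{-0.42}),\qquad\Xi^T\Sigma_0\Xi-I=O_P(n^{-0.42}),\qquad\Xi^T\Sigma_0U=O_P(n^{-1/2}),$$
$$U^T\Sigma_0R=O_P(n^{-3/4}),\qquad\Xi^T\Sigma_0R=O_P(n^{-3/4}),\qquad\sqrt n\,R^T\Sigma_0R=\Upsilon_h+o_P(1).$$
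Since $\Gamma_0+a\Gamma_1=n^{-1/4}\mu_h$, these imply
$$W^T\Sigma_0B_0=n^{-1/4}\mu_h+o_P(n^{-1/2}),$$
$$B_0^T\Sigma_0B_0=a^2I+n^{-1/2}(\kappa_0I+hb_0J)+o_P(n^{-1/2}).$$

By the definition of $\Gamma_0$, we have exactly $\Pi=B_0+n^{-1/4}WS\mu_h$. Hence
$$\Omega\Sigma_0B_0=B_0+WS(W^T\Sigma_0B_0)=\Pi+o_P(n^{-1/2}),$$
which is the first claim. It follows that
$$\Pi^T\Omega^{-1}\Pi=B_0^T\Sigma_0B_0+n^{-1/2}\mu_h^TS\mu_h+o_P(n^{-1/2}).$$
The second claim now follows from $\mu_h^TS\mu_h=\sum_js_j(\kappa I+hb_jJ)$ and (4.2). □

We henceforth condition $D$ on $\|D\|\le n^{-0.21}$, which costs $o(1)$ in total variation. Let $\nu=1-1/\log n$. Define $\mathbb Q_h^\circ$ as the joint law of the following observations:

1. the matrix $D$;
2. a matrix $X_A$ with $n$ i.i.d. $\mathcal N(0,\Lambda_h^{-1})$ rows, independent of everything else;
3. $Y=\sqrt n\,aU+E$, where $E=\sqrt n\,\Xi\Gamma_0+G$ and $G$ is an independent matrix with i.i.d. $\mathcal N(0,\nu I+\sqrt n\,\Upsilon_h/m)$ rows;
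4. vectors $\zeta_1,\dots,\zeta_{n-2}$ which, given all other variables, are i.i.d. $\mathcal N(0,\Omega^{-1})$.

**Lemma 6.** *If $\delta$ is small enough in terms of $k$ and $\epsilon$, then Lemma 3(b) holds for $\mathbb Q_h^\circ$.*

*Proof.* Given $X_A$, the matrix $Z$ is equivalent to two statistics, which are independent given $\Theta$. The first consists of $n-2$ residual vectors, distributed as in item 4. The second is the matrix $Z^TX_A(X_A^TX_A)^{-1}$. It is Gaussian with mean $\Omega^{-1}\Pi$ and covariance $(X_A^TX_A)^{-1}\otimes\Omega^{-1}$.

Replace this mean by $\Sigma_0B_0$, this covariance by $(X_A^TX_A)^{-1}\otimes\Sigma_0$, and the precision of the rows of $X_A$ by $\Lambda_h$. By Lemma 5 and (A5), the total cost is at most $C\|S\|_F+o(1)$ with an absolute constant $C$. Choose $\delta$ such that $C\|S\|_F\le\epsilon$.

After multiplication by $\sqrt n(I+D)$, the second statistic has mean $\sqrt nB_0$ and covariance $n(X_A^TX_A)^{-1}\otimes(I+D)$. This covariance dominates $\nu I$ with probability tending to one. The statistic can then be generated from $\sqrt nB_0+\sqrt\nu\,G_0$, with $G_0$ standard Gaussian, by adding noise whose law depends only on $(X_A,D)$. This defines the kernel.

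The matrix $R$ now enters only through $\sqrt nR+\sqrt\nu\,G_0$. We show that this sum can be replaced by $G$. Let $\varphi_x$ be the density of $\mathcal N(0,\nu I+x\Upsilon_h)$, and put $q_1=d_1/m$ and $\rho_1=\sqrt n/d_1\to0$. The two row densities are $(1-q_1)\varphi_0+q_1\varphi_{\rho_1}$ and $\varphi_{q_1\rho_1}$.

A second-order Taylor expansion of $x\mapsto\varphi_x$ shows that their difference has norm $O(q_1\rho_1^2)$ in $L^2(1/\varphi_0)$. Also $\varphi_{q_1\rho_1}\ge\varphi_0/2$. The $\chi^2$ divergence per row is therefore $O(q_1^2\rho_1^4)$. Since $mq_1^2\rho_1^4=n\rho_1^2/m\to0$, the replacement costs $o(1)$. □

We make one more modification. The rows of $E$ are i.i.d., independent of $U$, and Gaussian with covariance
$$K_h=\nu'I+(\sqrt n/m)\,hb_0J,\qquad\nu'=\nu+\kappa_0\sqrt n/m\to1 .$$
Let $f_h$ be the density of the law of $(U,Y)$ at $h$ with respect to its law at $0$. With subscripts denoting columns, (A6) gives at $h=0$
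$$\log f_h=\frac{hb_0}{\sqrt\gamma}\,\frac{E_1^TE_2}{\sqrt m}-\frac{h^2b_0^2}{2\gamma}+o_P(1). \tag{4.5}$$

Since $U_1^TU_2=0$, we have $E_1^TE_2=Y_1^TY_2+O_P(a\sqrt n)$. Thus $f_h=\tilde f_h+o_P(1)$ for a non-negative function $\tilde f_h$ of $Y$. The sequence $f_h$ is uniformly integrable, because its limit in law has mean one. Put $\bar f_h=\mathsf E_0[f_h\mid Y]$. For every $C>0$,
$$\mathsf E_0|f_h-\bar f_h|\le2\,\mathsf E_0|f_h-\min(\tilde f_h,C)|\le2\,\mathsf E_0(f_h-C)_++o(1).$$
Hence $\mathsf E_0|f_h-\bar f_h|\to0$.

Gaussian regression of $\Xi$ on $E$ gives
$$\Xi=(\sqrt n/m)(Y-\sqrt n\,aU)K_h^{-1}\Gamma_0^T+\Xi'. \tag{4.6}$$
Here $\Xi'$ is independent of $(U,Y)$. Its rows are i.i.d. centered Gaussian with covariance $(I+O(n^{-1/2}))/m$.

Define $\mathbb Q_h$ from $\mathbb Q_h^\circ$ by replacing $f_h$ with $\bar f_h$, and by generating $\Xi$ through (4.6) with $\Xi'$ conditioned on $\|\Xi'\|\le2$. Both changes cost $o(1)$, so Lemma 3(b) holds for $\mathbb Q_h$. Under $\mathbb Q_h$, the conditional law of $U$ given $Y$ does not depend on $h$.

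### 4.5. Limit of the likelihood ratio

It remains to find the information in $\zeta_1,\dots,\zeta_{n-2}$ given $(Y,D)$. In regime II it is zero, so consider regime III.

**Lemma 7.** *Given $Y$, the blocks of $U$ are independent. Put $\bar U=\mathsf E[U\mid Y]$. There are sets of values of $Y$, with $\mathbb Q_0$-probability tending to one, on which the following hold uniformly:*

*(i) $Y^TY/m\to I$ and $\|\bar U-(\sqrt n\,a/m)Y\|_F=o(a)$;*

*(ii) $\mathbb P\{U_{ij}\ne0\mid Y\}\le n^{-1/4}$ for all $i,j$.*

*Proof.* Put $y=Y/\sqrt{\nu'}$ and $\rho=na^2/(\nu'd_0)\to0$. The posterior is a product over blocks. In one block, the pair $(i,i')$ with signs $(e,e')$ has weight proportional to $\exp\{\sqrt\rho\,(ey_{i1}+e'y_{i'2})\}$. Since $\cosh\ge1$, within a block
$$\sum_{i\ne i'}\cosh(\sqrt\rho\,y_{i1})\cosh(\sqrt\rho\,y_{i'2})\ge(\ell-1)\sum_{i'}\cosh(\sqrt\rho\,y_{i'2}),$$
and similarly with the columns exchanged. Therefore
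$$\mathbb P\{U_{ij}\ne0\mid Y\}\le\frac{\cosh(\sqrt\rho\,y_{ij})}{\ell-1},\qquad|\bar U_{ij}|\le\frac{|\sinh(\sqrt\rho\,y_{ij})|}{\sqrt{d_0}\,(\ell-1)}.$$
Claim (ii) follows from $\|y\|_\infty=O_P(\sqrt{\log n})$ and $\ell=n^{1/3+o(1)}$.

Next, $\mathsf E\sinh^2(\sqrt\rho\,y_{ij})=\rho(1+o(1))$, so $\mathsf E\|\bar U_j\|^2\le(1+o(1))na^2/m$. Moreover, $\mathsf E\bar U_j^TY_j=\mathsf EU_j^TY_j=\sqrt n\,a$ and $\mathsf E\|Y_j\|^2=m(1+o(1))$. Expanding the square gives
$$\mathsf E\|\bar U_j-(\sqrt n\,a/m)Y_j\|^2=o(a^2).$$
Markov's inequality and the law of large numbers give (i). □

Second moment calculations for spiked models are well known (Perry et al. 2018), as are Gaussian limits of their log-likelihood ratios (Onatski, Moreira, and Hallin 2013). For our mixture it is convenient to identify the limit from moments of order at most four.

**Lemma 8.** *Let $\mathcal L_h>0$, for rational $h\in(-h_0,h_0)$, be probability densities with respect to a probability measure depending on $n$. Suppose that for some $\omega>0$ and $\mathcal I'\ge0$,*
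$$\mathsf E\prod_{i=1}^r\mathcal L_{h_i}\to\prod_{i<j}\omega\,e^{\mathcal I'h_ih_j}\qquad\text{for all }r\le4\text{ and all }h_1,\dots,h_r. \tag{4.7}$$
*Then, under the law with density $\mathcal L_0$, the finite-dimensional laws of $\log(\mathcal L_h/\mathcal L_0)$ converge to those of $h\xi-h^2\mathcal I'/2$, where $\xi\sim\mathcal N(0,\mathcal I')$.*

*Proof.* Second moments are bounded. Every subsequence therefore has a further subsequence along which $(\mathcal L_h)_h$ converges in law to some $(\mathcal L_h^\infty)_h$ with $\mathsf E\mathcal L_h^\infty=1$. Expanding the square and using (4.7) gives
$$\mathsf E\Big(\mathcal L_h\mathcal L_{h'}-e^{-\mathcal I'(h-h')^2/4}\mathcal L_{(h+h')/2}^2\Big)^2\to0 .$$
So the variables $\mathcal M_h=e^{\mathcal I'h^2/2}\mathcal L_h^\infty$ satisfy $\mathcal M_h\mathcal M_{h'}=\mathcal M_{(h+h')/2}^2$ almost surely.

If one of them vanishes, repeated passage to midpoints shows that all vanish. Otherwise $\log\mathcal M_h$ is midpoint affine, and hence affine on the rationals. In both cases $\mathcal M_h=\mathcal L_0^\infty e^{h\xi}$ for some random variable $\xi$.

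Taking expectations gives $\mathsf E[\mathcal L_0^\infty e^{h\xi}]=e^{\mathcal I'h^2/2}$. Thus $\xi\sim\mathcal N(0,\mathcal I')$ under the law with density $\mathcal L_0^\infty$. Uniform integrability of $\mathcal L_0$ justifies this change of measure in the limit. □

**Lemma 9.** *Fix a sequence of values $(Y,D)$, with $Y$ in the sets of Lemma 7. Let $\mathcal L_h$ be the conditional density of $(\zeta_1,\dots,\zeta_{n-2})$ under $\mathbb Q_h$ with respect to $\mathcal N(0,\Sigma_0)^{\otimes(n-2)}$. If $\delta$ is small enough in terms of $k$ and $\gamma$, then (4.7) holds with $\mathcal I'$ from (4.2).*

*Proof.* All expectations are conditional on $(Y,D)$.

*Step 1: decomposition of $W$.* Put $\Gamma_2=\Gamma_1-(na/m)\Gamma_0K_h^{-1}=\Gamma_1+o(t)$. By (4.6),
$$W=\Xi'+(U-\bar U)\Gamma_2^T+\bar W,\qquad\bar W=(\sqrt n/m)YK_h^{-1}\Gamma_0^T+\bar U\Gamma_2^T. \tag{4.8}$$
Lemma 7(i) and the identity $\Gamma_0+a\Gamma_1=n^{-1/4}\mu_h$ give
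$$\bar W=(n^{1/4}/m)Y\mu_h^T+o(n^{-1/4}). \tag{4.9}$$
In particular, $\|W\|\le2+o(1)$, and $W^T\Sigma_0W\to I$ in probability.

*Step 2: a determinant formula.* Let $W_1,\dots,W_r$ be independent versions of $W$ with parameters $h_1,\dots,h_r$. Put $C_{ij}=S^{1/2}W_i^T\Sigma_0W_jS^{1/2}$. Given $W_i$, the density ratio of the $\zeta$'s is
$$\det(I+C_{ii})^{(n-2)/2}\exp\Big\{-\frac12\sum_l\|S^{1/2}W_i^T\zeta_l\|^2\Big\}.$$
Integrating the product of these ratios yields
$$\mathsf E\prod_i\mathcal L_{h_i}=\mathsf E\det(I+\Delta)^{-(n-2)/2}, \tag{4.10}$$
where $\Delta$ has zero diagonal blocks and off-diagonal blocks $(I+C_{ii})^{-1/2}C_{ij}(I+C_{jj})^{-1/2}$.

The block matrix $(C_{ij})$ is positive semidefinite and $\|C_{ii}\|\le5s_k\le1$. Hence $I+\Delta\succeq I/2$. Since $\operatorname{tr}\Delta=0$ and $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the integrand in (4.10) is at most
$$\exp\Big\{ns_k^2\sum_{i<j}\|W_i^T\Sigma_0W_j\|_F^2\Big\}. \tag{4.11}$$
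Its logarithm equals $\frac{n-2}4\|\Delta\|_F^2+O(n\|\Delta\|_F^3)$.

*Step 3: overlaps of the sparse parts.* For a fixed vector $v$, Hoeffding's inequality over the blocks shows that each entry of $(U-\bar U)^Tv$ has proxy $\|v\|^2/d_0$.

Let $U'$ be an independent copy of $U$. An entry of $U^TU'$ is $1/d_0$ times a sum of $d_0$ independent variables $\chi\in\{0,\pm1\}$. By Lemma 7(ii), $\mathbb P\{\chi\ne0\}\le n^{-1/4}$. Such a variable satisfies the following bound, of the type due to Kearns and Saul 1998:
$$\log\mathsf Ee^{\lambda(\chi-\mathsf E\chi)}\le16\lambda^2/\log n\qquad(\lambda\in\mathbb R).$$
Indeed, for $|\lambda|\ge(\log n)/8$ the left side is at most $2|\lambda|$. For smaller $|\lambda|$ it is at most $\mathsf E(e^{\lambda\chi}-1-\lambda\chi)\le n^{-1/8}\lambda^2$.

Now write
$$(U-\bar U)^T(U'-\bar U)=(U^TU'-\bar U^T\bar U)-(U-\bar U)^T\bar U-\bar U^T(U'-\bar U).$$
Since $\|\bar U\|=O(a)$, each entry of this matrix has proxy $O(1/(d_0\log n))$.

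*Step 4: all overlaps.* Take columns $w=\xi+u+\bar w$ of $W_i$ and $w'=\xi'+u'+\bar w'$ of $W_j$, with $i\neq j$, decomposed as in (4.8). Their parts have norms $\|\xi\|\le2$, $\|u\|=O(t)$ and $\|\bar w\|=O(n^{-1/4})$. Conditioning on $\|\Xi'\|\le2$ at most doubles tail probabilities. The random terms of $w^T\Sigma_0w'$ therefore have the following proxies.

| Term (and its mirror image) | Proxy |
|---|---|
| $\xi^T\Sigma_0\xi'$ | $5/m$ |
| $\xi^T\Sigma_0(u'+\bar w')$ | $O(t^2/m)$ |
| $u^T\Sigma_0\bar w'$ | $O(t^2n^{-1/2}/d_0)$ |
| $u^T(\Sigma_0-I)u'$ | $O(t^4n^{-0.42}/d_0)$ |
| $u^Tu'$ | $O(t^4/(d_0\log n))$ |

All proxies except the first are $o(1/n)$. For the last one, this is (4.3).

For large $n$, every entry of $\sqrt n\,W_i^T\Sigma_0W_j$ is thus a bounded number plus a variable whose proxy depends only on $\gamma$. The exponent in (4.11) contains at most $24k^2$ entries. By Hölder's inequality, (4.11) is bounded in $L^2$ once $ks_k$ is below a constant depending only on $\gamma$. The integrand in (4.10) is then uniformly integrable.

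Apply (4.9), and the central limit theorem to sums over the rows of the matrices $\Xi'$. Jointly over $i<j$,
$$\sqrt n\,W_i^T\Sigma_0W_j\ \rightsquigarrow\ \gamma^{-1}\mu_{h_i}\mu_{h_j}^T+\gamma^{-1/2}G_{ij},$$
where the $G_{ij}$ are independent standard Gaussian matrices.

*Step 5: evaluation.* We have $C_{ii}\to S$ and $s_l/(1+s_l)=x_l$. The limit of (4.10) therefore factorizes over pairs $i<j$ and over the entries $y$ of $\mu_{h_i}\mu_{h_j}^T$. An entry in the $2\times2$ block $(l,l')$ contributes, with $x=x_lx_{l'}$ and $G\sim\mathcal N(0,1)$,
$$\mathsf E\exp\Big\{\frac x2\Big(\frac y\gamma+\frac G{\sqrt\gamma}\Big)^2\Big\}=\Big(1-\frac x\gamma\Big)^{-1/2}\exp\Big\{\frac{xy^2}{2\gamma^2(1-x/\gamma)}\Big\}.$$
The sum of $y^2$ over this block is
$$\operatorname{tr}\big[(\kappa I+h_ib_lJ)(\kappa I+h_jb_{l'}J)\big]=2\kappa^2+2h_ih_jb_lb_{l'}.$$
Collect the factors not involving $h_i,h_j$ in $\omega$. The coefficient of $h_ih_j$ in the remaining exponent is
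$$\sum_{l,l'=1}^k\frac{b_lb_{l'}x_lx_{l'}}{\gamma^2(1-x_lx_{l'}/\gamma)}=\sum_{r\ge1}\frac{\alpha_r^2}{\gamma^{r+1}}=\mathcal I'.\qquad\square$$

*Proof of Lemma 3.* Parts (a) and (b) were proved above. The ratio $d\mathbb Q_h/d\mathbb Q_0$ is the product of three factors, each with a limit of the form in (c):

- the ratio for $X_A$, with information $b_{-1}^2$, by (A6);
- $\bar f_h(Y)$, with information $b_0^2/\gamma$, by (4.5);
- $\mathcal L_h/\mathcal L_0$, with information $\mathcal I'$, by Lemmas 8 and 9.

The first factor is independent of the others. The conditional limit law of the third does not depend on $(Y,D)$, so it is asymptotically independent of the second. The three informations add up to $\mathcal I$. □

### 4.6. Proofs of the lower bound and the inference result

*Proof of Theorem 1.* Fix $\epsilon>0$, a rational $c'>c$ and an integer $r\ge1$. Apply Lemma 3 with $h_0>2c'r$, and consider the grid $\mathcal H=\{2c'i:|i|\le r\}$.

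The events $\{|\sqrt n\,\tilde\theta-h|<c'\}$, $h\in\mathcal H$, are disjoint. Under $\pi_h$ we have $\sqrt n\,\Theta_{12}=h$ and $\sigma\to1$. By (a) and (b), the infimum in Theorem 1 is therefore at most
$$\epsilon+o(1)+\frac1{2r+1}\,\mathsf E_{\mathbb Q_0}\max_{h\in\mathcal H}\frac{d\mathbb Q_h}{d\mathbb Q_0}.$$

The likelihood ratios are uniformly integrable, because their limits in (c) have mean one. The last term thus converges to the average success probability of the maximum likelihood rule for identifying $h\in\mathcal H$ from one $\mathcal N(h,1/\mathcal I)$ observation. This probability is at most
$$2\Phi(c'\sqrt{\mathcal I})-1+\frac1{2r+1}.$$
Let $r\to\infty$, $c'\downarrow c$ and $\epsilon\downarrow0$. □

*Proof of Theorem 3.* For the bound in (i), apply Theorem 1 to the midpoint of the interval.

For (ii), take a rational $h'>h$ and apply Lemma 3 at $0$ and $\pm h'$. Composing $\psi_n$ with the kernel gives a test of $\mathbb Q_0$ with size at most $\beta+\epsilon+o(1)$. Its power against $(\mathbb Q_{h'}+\mathbb Q_{-h'})/2$ is at least the worst-case power of $\psi_n$ minus $\epsilon+o(1)$.

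The likelihood ratio of this mixture is uniformly integrable and converges in law to $e^{-h'^2\mathcal I/2}\cosh(h'\xi)$, which increases with $|\xi|$. By the Neyman–Pearson lemma, the limiting power is at most that of the two-sided Gaussian test of level $\beta+\epsilon$ at shift $h'\sqrt{\mathcal I}$. Let $\epsilon\downarrow0$ and $h'\downarrow h$.

The attainment statements follow from Theorem 2. For the classical estimator, $|\hat\theta|/\hat\sigma$ is an increasing function of the absolute sample partial correlation. The resulting test is thus Fisher's test with an asymptotically equivalent critical value. Its variance factor is $1/(1-\gamma)$ in every regime, and this exceeds $1+\gamma$. □

## 5. Numerical illustration

The table evaluates the limiting formulas at the 95% level; no simulation is involved. "Width" is the factor $\sqrt V$ by which the usual interval $\tilde\theta\pm1.96\,\sigma/\sqrt n$ must be widened. "Coverage" is the upper bound on its worst-case coverage without widening, for any centre $\tilde\theta$.

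| $\gamma$ | Width, II | Coverage, II | Width, III | Coverage, III |
|---|---|---|---|---|
| $0.2$ | 1.10 | 0.93 | 1.12 | 0.92 |
| $0.5$ | 1.22 | 0.89 | 1.41 | 0.83 |
| $256/300$ | 1.36 | 0.85 | 2.61 | 0.55 |

The last row has the aspect ratio of the fMRI data in Avanesov, Polzehl, and Tabelow 2016.

## 6. Discussion

The coverage bounds apply to every de-sparsified estimator, whatever its penalty and tuning. When $p\asymp n$ and $d\gg\sqrt n$, no adaptive penalty can make the usual intervals uniformly valid over $\mathcal G$. For $\gamma<1$, a valid improvement on Fisher's test remains possible while $d\ll d_*$, and it disappears in the worst case once $d\gg d_*$.

This is compatible with gains observed on particular networks. Our least favourable priors contain many weak edges, which are excluded by assumptions on the minimal signal strength. In regime III, a uniform gain over the classical test must come from such additional assumptions.

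The results concern independent Gaussian observations and one prespecified entry. The estimators for regimes I and II use $d$ and $M$ and search over supports, and we do not claim that they can be computed in polynomial time. We have not determined the efficiency bound inside the windows $d\asymp\sqrt n$ and $d\asymp d_*$.

## Appendix A. Standard results

**(A1) Bernstein's inequality** (Vershynin 2018). Let $(\xi_i,\xi_i')$, $i\le N$, be i.i.d. centered Gaussian pairs with variances at most $v$. For an absolute constant $C$ and every $x>0$, with probability at least $1-2e^{-x}$,
$$\Big|\sum_i(\xi_i\xi_i'-\mathsf E\xi_i\xi_i')\Big|\le Cv(\sqrt{Nx}+x).$$

**(A2) Nets** (Vershynin 2018). The unit sphere in dimension $s$ has a $1/4$-net with at most $9^s$ points. The norm of a bilinear form, or of a symmetric quadratic form, is at most twice its largest absolute value on such nets.

**(A3) Gaussian matrices** (Bai and Silverstein 2010). Let $G$ be a standard Gaussian $N\times gN$ matrix, with $g$ bounded away from zero and infinity, and let $K=GG^T/N$. Then
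$$\|K\|\le(1+\sqrt g)^2+o_P(1),\qquad\operatorname{tr}K/N=g+O_P(1/N),\qquad\operatorname{tr}K^2/N=g+g^2+o_P(1).$$

**(A4) Matrix Bernstein inequality** (Tropp 2012). Let $D$ be a symmetric $m\times m$ matrix with zero diagonal. Suppose that its entries above the diagonal are independent, centered, bounded by $b$, and of variance at most $v$. Then
$$\mathbb P\{\|D\|>x\}\le2m\exp\{-x^2/(2mv+2bx/3)\}.$$

**(A5) Distance between Gaussian laws.** By Pinsker's inequality, the total variation distance between $\mathcal N(u,\Sigma)$ and $\mathcal N(u',\Sigma')$ is at most an absolute constant times
$$\|\Sigma^{-1/2}(u-u')\|+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F.$$

**(A6) Bivariate likelihood expansion.** Let $e_1,\dots,e_N$ be i.i.d. $\mathcal N(0,vI_2)$, and let $x_N\to x$. The log-likelihood ratio of the covariance $v(I+x_NJ/\sqrt N)$ against $vI$ equals
$$\frac{x}{v\sqrt N}\sum_ie_{i1}e_{i2}-\frac{x^2}2+o_P(1).$$
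The same holds, with $-x$ in place of $x$, for the precision matrix $v^{-1}(I+x_NJ/\sqrt N)$.
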